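# A short proof of geometric convergence for adaptive $(1,\lambda)$-ES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Auger, Le Bris and Schoenauer used supermartingales to prove that two one-dimensional adaptive $(1,\lambda)$-ES converge geometrically. One elementary argument is given here for both algorithms, with the same critical step-sizes and the same rates. It rests on a Taylor bound and the concavity of the square root, and uses no martingale theory. It also removes a boundedness hypothesis and shows that the unspecified limit in the almost sure rate is zero. The dimension-independent extension sketched by the same authors is shown to be false, and a corrected statement is proved.

**Key-words:** evolution strategies, adaptive step-size, rate of convergence, fractional moments

## 1 Introduction

The theory of Evolution Strategies (ES) began with the expected progress of a single generation on model functions. Global results came later. Rudolph obtained geometric rates on classes of convex functions, using supermartingales [13] and order statistics [14]. Bienvenüe and François [3] treated the sphere function, where the fitness is a product of independent factors.

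Auger, Le Bris and Schoenauer [2], in work announced in [1], studied the Gaussian $(1,\lambda)$-ES whose step is proportional either to the distance to the optimum or to the derivative of the fitness. Their main result, Theorems 3 to 6 of [2], is one-dimensional. Below an explicit critical step-size the algorithm converges, and under a growth condition it does so at an explicit geometric rate $\rho$, both in mean and almost surely. Recent analyses such as [5, 6] concern other adaptation rules, and we know of no later proof of these theorems.

Part of that result can be shortened by arguments that are now standard. A descent inequality can be summed, as in [12] and [4, Lemma 1], or iterated under the Polyak–Łojasiewicz condition [8, 10]. Summing the resulting mean bounds gives every almost sure rate $\theta>\rho$, but not $\rho$ itself. For that last step, [2] calls on the supermartingale convergence theorem.

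The present article avoids this theorem by estimating $\sqrt f$ as well as $f$. The mean of $\sqrt f$ turns out to contract by a factor *strictly* smaller than $\sqrt\rho$, so a geometric series settles the almost sure rate. Taking square roots is Kakutani's device for products of independent variables [7]. The factors here are not independent, and what we add is the comparison (6), which makes the device applicable. The one-step Taylor estimate is that of [2], reproved in a form that covers both algorithms.

Section 2 fixes the notation. Section 3 proves the one-dimensional results and then examines higher dimensions, where the extension sketched in [2, §3.4] cannot be proved because it is false. Section 4 compares the proofs.

## 2 Notations and algorithm

Let $f:\mathbb R\to[0,\infty[$ be differentiable and not identically zero. Let $H:\mathbb R\to[0,\infty[$ be measurable, $\lambda\ge2$ an integer, and $\sigma>0$. The algorithm is

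$$X^{n+1}=\text{the point of smallest fitness } f \text{ among } X^n+\sigma H(X^n)N^n_i,\quad 1\le i\le\lambda. \tag{1}$$

The $N_i^n$ are independent standard normal variables, and ties go to the smallest index. The starting point is deterministic or, more generally, independent of the $N_i^n$ with $\mathbb E f(X^0)<\infty$.

Let $N,N_1,\dots,N_\lambda$ be independent standard normal variables. The fitness after one step from $x$ is

$$F_x=\min_i f\big(x+\sigma H(x)N_i\big).$$

Since $X^n$ is independent of $(N_i^n)_i$, Tonelli's theorem gives, for $p>0$,

$$\mathbb E\big(f(X^{n+1})^p\big)=\int \mathbb E(F_x^p)\;\mathbb P(X^n\in dx). \tag{2}$$

It is therefore enough to study one step from a fixed point $x$.

## 3 Convergence results for the $(1,\lambda)$-ES

### 3.1 The sphere function

For $f(x)=x^2$ and $H(x)=|x|$, the variable $F_x$ has the law of $f(x)Z$, where $Z=\min_i(1+\sigma N_i)^2$. By (2),

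$$\mathbb E\big(f(X^n)^p\big)=\big(\mathbb E(Z^p)\big)^n\,\mathbb E\big(f(X^0)^p\big).$$

We shall see that for $p\le 1$ this identity survives as an inequality for general $f$, with a suitable $Z$.

### 3.2 Convergence for general $f$ and $H$

**Assumption (A).** There are constants $M,a>0$ such that, for all $x,z\in\mathbb R$,

$$f(x+z)\le f(x)+f'(x)z+\tfrac M2z^2\qquad\text{and}\qquad aH(x)\le|f'(x)|.$$

Define

$$W=\sigma\min_i\Big(aN_i+\sigma\tfrac M2N_i^2\Big),\qquad g(\sigma)=\mathbb E\min_i\Big(aN_i+\sigma\tfrac M2N_i^2\Big), \tag{3}$$

so that $\mathbb EW=\sigma g(\sigma)$. We have $g(0)=a\,\mathbb E\min_iN_i<0$. The difference quotients of $g$ lie between the positive finite numbers $\frac M2\mathbb E\min_iN_i^2$ and $\frac M2\mathbb E\max_iN_i^2$. Hence $g$ has a unique zero $\sigma_c>0$, and $g<0$ on $[0,\sigma_c[$. This is the critical step-size of [2].

#### 3.2.1 Convergence

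**Theorem 1.** *Assume (A) and $0<\sigma<\sigma_c$. Then*

$$\mathbb E\sum_{n\ge0}H(X^n)^2\le\frac{\mathbb Ef(X^0)}{\sigma|g(\sigma)|}.$$

*In particular, $H(X^n)\to0$ almost surely and in $L^2$.*

One lemma serves both this theorem and the next.

**Lemma 1.** *Assume (A), and put $u(x)=H(x)|f'(x)|/a$, so that $u\ge H^2$. For each $x$ there is a variable $W_x$, with the same law as $W$, such that*

$$F_x\le f(x)+u(x)W_x. \tag{4}$$

*Proof.* Choose $\varepsilon=\pm1$ with $f'(x)=\varepsilon|f'(x)|$. Since $H(x)f'(x)=a\varepsilon u(x)$ and $H(x)^2\le u(x)$,

$$f\big(x+\sigma H(x)N_i\big)\le f(x)+u(x)\,\sigma\Big(a\varepsilon N_i+\sigma\tfrac M2N_i^2\Big).$$

Take the minimum over $i$, and note that $(\varepsilon N_i)_i$ has the same law as $(N_i)_i$. □

*Proof of Theorem 1.* By (4), $\mathbb EF_x\le f(x)-\sigma|g(\sigma)|H(x)^2$. By (2),

$$\mathbb Ef(X^{n+1})+\sigma|g(\sigma)|\,\mathbb E\big(H(X^n)^2\big)\le\mathbb Ef(X^n).$$

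All terms are finite by induction, and summing over $n$ gives the bound. Thus $\sum_n\mathbb E(H(X^n)^2)$ converges and $\sum_nH(X^n)^2$ converges almost surely. The terms of both series tend to zero. □

#### 3.2.2 Convergence speed

**Assumption (B).** There is $C>0$ such that $H^2\ge Cf$.

Put $Z=1+CW$ and $\rho=\mathbb EZ=1+\sigma Cg(\sigma)$.

**Theorem 2.** *Assume (A), (B) and $0<\sigma<\sigma_c$. Then $Z\ge0$ almost surely, $0<\rho<1$, and*

$$\mathbb E\big(f(X^n)^p\big)\le\big(\mathbb E(Z^p)\big)^n\,\mathbb E\big(f(X^0)^p\big)\qquad\text{for }0<p\le1. \tag{5}$$

*Consequently:*

*(i)* **(Convergence in $L^1$)** $\ \mathbb Ef(X^n)\le\rho^n\,\mathbb Ef(X^0)$;

*(ii)* **(Convergence a.s.)** $\ f(X^n)/\rho^n\to0$ *almost surely.*

*Proof.* Fix $x$ with $f(x)>0$. Put $R=F_x/f(x)$ and $t=Cf(x)/u(x)$, which lies in $]0,1]$ by (B). Multiplying (4) by $C/u(x)$ gives

$$(1-t)+tR\le1+CW_x. \tag{6}$$

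The right-hand side has the law of $Z$, so $Z\ge0$. As $Z$ is not almost surely constant, $\rho>0$. As $g(\sigma)<0$, $\rho<1$.

Concavity of $y\mapsto y^p$, applied first in (6) and then through Jensen's inequality, gives

$$(1-t)+t\,\mathbb E(R^p)\le\mathbb E(Z^p)\le\rho^p<1.$$

Hence $1-\mathbb E(R^p)\ge\big(1-\mathbb E(Z^p)\big)/t\ge1-\mathbb E(Z^p)$, that is,

$$\mathbb E(F_x^p)\le\mathbb E(Z^p)\,f(x)^p.$$

This also holds when $f(x)=0$: then $x$ is a minimizer, so $f'(x)=0$, $H(x)=0$ and $F_x=0$. Now (2) gives (5) by induction, and $p=1$ gives (i).

For (ii), take $p=\frac12$. Since $Z$ is not constant, $\mathbb E\sqrt Z<\sqrt\rho$. Therefore

$$\mathbb E\sum_{n\ge0}\sqrt{\frac{f(X^n)}{\rho^n}}\;\le\;\mathbb E\sqrt{f(X^0)}\;\sum_{n\ge0}\Big(\frac{\mathbb E\sqrt Z}{\sqrt\rho}\Big)^n<\infty.$$

The series on the left converges almost surely, so its terms tend to zero. □

**Remark 1.** For the sphere function, with $a=M=2$ and $C=1$, the variable $Z$ is that of Section 3.1. So (5) is then an equality for every $p$ and $n$.

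### 3.3 The cases $H(x)=|x|$ and $H(x)=|f'(x)|$

We now recover the theorems of [2] under their original hypotheses.

**Corollary 1** (Theorems 3 and 4 of [2]). *Let $f$ be $C^2$, with unique global minimizer $0$ and $f(0)=0$. Suppose that $|f''|\le M$ and $|f'(x)|\ge\alpha|x|$ for some $\alpha>0$. Take $H(x)=|x|$, $a=\alpha$ in (3), and $0<\sigma<\sigma_c$. Then $X^n\to0$ almost surely and in $L^2$, and $f(X^n)\to0$ almost surely and in $L^1$. Moreover, (i) and (ii) hold with $\rho=1+\frac2M\sigma g(\sigma)$.*

*Proof.* Taylor's formula gives (A). At the origin it gives $f(x)\le\frac M2x^2$, which is (B) with $C=2/M$. Apply Theorems 1 and 2. □

**Corollary 2** (Theorems 5 and 6 of [2]). *Let $f$ be $C^2$ and bounded below, normalized by $\inf f=0$, with $|f''|\le M$. Take $H=|f'|$, $a=1$ in (3), and $0<\sigma<\sigma_c$. Then $f'(X^n)\to0$ almost surely and in $L^2$. If also $|f'|^2\ge Cf$ with $C>0$, then (i) and (ii) hold with $\rho=1+\sigma Cg(\sigma)$.*

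*Proof.* Taylor's formula gives (A), and the last hypothesis is (B). Apply Theorems 1 and 2. □

For $a=1$, our $g$ and $\sigma_c$ are written $h$ and $\sigma_c'$ in [2]. In the excluded case $f\equiv0$, the algorithm does not move.

Theorem 4 of [2] also refers to the *unique* step-size $\sigma_s$ that minimizes $\rho$. Uniqueness is not proved there and is not used above. We prove it so that no part of the statement is left out.

**Proposition 1.** *The function $\sigma\mapsto\sigma g(\sigma)$ is strictly convex on $]0,\infty[$. It has a unique minimizer $\sigma_s$, which lies in $]0,\sigma_c[$.*

*Proof.* The function is continuous, vanishes at $0$ and $\sigma_c$, and is negative exactly between them. So only strict convexity needs proof. Completing the square gives

$$\sigma g(\sigma)=\frac{a^2}{2M}\Big(r\Big(\frac{\sigma M}a\Big)-1\Big),\qquad r(s)=\mathbb E\min_i(1+sN_i)^2. \tag{7}$$

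For $0<q<1$, let $y_q(\tau)>0$ be the $q$-quantile of $|\tau+N|$. It solves $\Phi(\tau+y)-\Phi(\tau-y)=q$, where $\Phi$ is the normal distribution function. Implicit differentiation gives, for $\tau>0$,

$$y_q'=\tanh(\tau y_q)>0,\qquad y_q''=\frac{y_q+\tau y_q'}{\cosh^2(\tau y_q)}>0. \tag{8}$$

(Convexity of $y_q$ also follows from Prékopa's theory of log-concave measures [11].)

The $q$-quantile of $|1+sN|$ is $s\,y_q(1/s)$. This function of $s$ is positive and has second derivative $y_q''(1/s)/s^3>0$, so its square is strictly convex. Let $Q$ be the minimum of $\lambda$ independent uniform variables on $]0,1[$. Quantiles increase with $q$, so $\min_i|1+sN_i|$ has the law of $s\,y_Q(1/s)$. Thus $r(s)=\mathbb E\big(s^2y_Q(1/s)^2\big)$ is strictly convex. □

### 3.4 The case of higher dimensions

In the non-isotropic algorithm of [2, §3.4], the offspring of $X^n\in\mathbb R^d$ are

$$X^n+\sigma\big(\partial_kf(X^n)\,N_k^{n,i}\big)_{1\le k\le d},\qquad1\le i\le\lambda, \tag{9}$$

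with independent standard normal $N_k^{n,i}$. It is asserted there that, when $D^2f\le M\,\mathrm{Id}$ and $\|\nabla f\|^2\ge Cf$, the one-dimensional critical value and rate hold for every $d$.

The sketch bounds the fitness of each offspring by a sum over coordinates. To recover the one-dimensional constants, one would have to bound a minimum of sums from above by the sum of the minima. That inequality goes the other way, and the assertion fails already for the sphere function.

**Proposition 2.** *Run (9) on $f(x)=\frac12\|x\|^2$ from $X^0=(1,\dots,1)$. Let $\sigma_c$ be the one-dimensional critical value for $a=M=1$.*

*(i) If $\sigma^2(d-2\lambda)>4\lambda$, then $\mathbb Ef(X^1)>f(X^0)$.*

*(ii) Let $\sigma=2$. Then $\sigma<\sigma_c$ for all large $\lambda$. Yet for each $\lambda$ and all large $d$, $f(X^n)\to\infty$ almost surely.*

*Proof.* Let $\psi(N)$ have mean $m$ and finite variance $v$, and put $S_i^n=\frac1d\sum_k\psi(N_k^{n,i})$. Then

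$$\mathbb E\min_iS_i^n\ge m-\mathbb E\Big(\sqrt{\textstyle\sum_i(S_i^n-m)^2}\Big)\ge m-\sqrt{\lambda v/d}. \tag{10}$$

Also, $X_k^{n+1}=X_k^n(1+\sigma N_k^{n,i})$, where $i$ is the selected index.

(i) Take $\psi(z)=(1+\sigma z)^2$, so that $m=1+\sigma^2$ and $v=4\sigma^2+2\sigma^4$. Then $f(X^1)/f(X^0)=\min_iS_i^0$. Under the stated condition, the right-hand side of (10) exceeds $1$.

(ii) By dominated convergence, $r(2)\to0$ as $\lambda\to\infty$. By (7), $g(2)<0$ for large $\lambda$, that is, $2<\sigma_c$.

Now take $\psi(z)=\ln|1+2z|$, for which $v<\infty$. By (8), the quantiles of $|\frac12+N|$ exceed those of $|N|$. Hence

$$m\ge\ln2+\mathbb E\ln|N|=\tfrac12(\ln2-\gamma)>0,$$

where $\gamma=0.577\ldots$ is Euler's constant. The quantity $L_n=\frac1d\sum_k\ln|X_k^n|$ satisfies $L_{n+1}-L_n\ge\min_iS_i^n$. These minima are independent and identically distributed, and by (10) their mean is positive when $d>\lambda v/m^2$. The strong law of large numbers then gives $L_n\to\infty$ almost surely. Finally, $f(X^n)\ge\frac d2e^{2L_n}$ by the inequality of arithmetic and geometric means. □

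By (i), a bound $\mathbb Ef(X^n)\le\rho^nf(X^0)$ with $\rho<1$, valid for all starting points, requires $\sigma=O(d^{-1/2})$ for fixed $\lambda$. Step-sizes of this order do work, as Rudolph's order-statistics method [14] shows. Put

$$m_1=\mathbb E\max_iN_i,\qquad m_2=\max\Big\{1,\ \mathbb E\big((\max_iN_i)^2\big)\Big\},\qquad\kappa=\sigma\Big(\frac{m_1}{\sqrt d}-\sigma\frac M2m_2\Big).$$

**Proposition 3.** *Let $f:\mathbb R^d\to[0,\infty[$ be $C^2$ and not identically zero, with $D^2f\le M\,\mathrm{Id}$. Run (9) with $0<\sigma<2m_1/(Mm_2\sqrt d)$. Then $\nabla f(X^n)\to0$ almost surely and in $L^2$. If also $\|\nabla f\|^2\ge Cf$ with $C>0$, then*

$$\mathbb Ef(X^n)\le(1-C\kappa)^n\,\mathbb Ef(X^0),$$

*and $f(X^n)/\theta^n\to0$ almost surely for every $\theta>1-C\kappa$.*

*Proof.* Let $F_x$ again denote the fitness after one step from $x$. Suppose $\nabla f(x)\ne0$, and put $w_k=(\partial_kf(x))^2/\|\nabla f(x)\|^2$ and $e=w/\|w\|$. The $w_k$ sum to $1$, so $\|w\|\ge d^{-1/2}$.

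Among the $\lambda$ standard normal mutation vectors, let $V$ be the one with the smallest component along $e$. Then $V=Ge+V'$, where $G$ has the law of $\min_iN_i$ and $V'$ is an independent standard normal vector in $e^\perp$. Hence

$$\mathbb E\sum_kw_kV_k=-\|w\|m_1,\qquad\mathbb E(V_k^2)=e_k^2\,\mathbb E(G^2)+1-e_k^2\le m_2.$$

Taylor's formula for this offspring gives

$$\mathbb EF_x\le f(x)+\sigma\|\nabla f(x)\|^2\,\mathbb E\sum_kw_k\Big(V_k+\sigma\tfrac M2V_k^2\Big)\le f(x)-\kappa\|\nabla f(x)\|^2.$$

The final bound is trivial when $\nabla f(x)=0$. Since $\kappa>0$, summing as in Theorem 1 proves the first claim. If $\|\nabla f\|^2\ge Cf$, then $0\le\mathbb EF_x\le(1-C\kappa)f(x)$, and iteration gives the mean bound. For $\theta>1-C\kappa$, the series $\sum_nf(X^n)/\theta^n$ then has finite mean, so its terms tend to zero almost surely. □

The best choice of $\sigma$ in this bound gives the rate $1-Cm_1^2/(2Mm_2d)$.

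## 4 Discussion

The proof in [2] treats the two step-size rules separately, through four lemmas and four theorem proofs. It uses two filtrations, a separate integrability argument, an extraction of subsequences, and a convergence lemma for conditional expectations. Each of its almost sure conclusions rests on the supermartingale convergence theorem. Citing the Robbins–Siegmund theorem [12] would shorten the text, but would keep that dependence.

Here the convergence statements and rates all follow from Lemma 1 and two convergent series. The only probabilistic tools are Tonelli's theorem and Jensen's inequality. The conclusions are also stronger in three respects:

- Theorem 5 of [2] obtains $f'(X^n)\to0$ almost surely only when $f(X^n)$ is bounded. Corollary 2 needs no such hypothesis.
- Theorems 4 and 6 of [2] state that $f(X^n)/\rho^n$ has some almost sure limit. Theorem 2 shows that this limit is $0$, and verifies that $\rho>0$ on the whole range of step-sizes.
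- Inequality (5) bounds every moment of order $0<p\le1$, with equality for the sphere function.

In higher dimensions, the rate of Proposition 3 tends to $1$ as $d$ grows, as does Rudolph's rate for isotropic mutations [14]. Such a slowdown is unavoidable for comparison-based algorithms [15]. That general lower bound does not cover (9), which reads the gradient, and neither do the bounds for isotropic sampling in [9]. This is why Proposition 2 is proved directly.

## 5 Conclusions and perspectives

Theorems 3 to 6 of [2] hold with their original constants, and their proof needs no martingale theory. The argument for Theorem 2 uses little about the algorithm beyond inequality (4), with $u\ge Cf$ and a fixed nonconstant law of negative mean for $W_x$. It may therefore be useful for other random search methods. For the non-isotropic algorithm, the step-size that guarantees contraction in mean at every step has order $d^{-1/2}$ for fixed $\lambda$. The exact threshold for its almost sure convergence is not determined here.
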